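\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\GL}{GL}

\begin{document}
\title{Convergence of symmetry-reduced relaxations of optimal control problems via even Bernstein polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Augier, Henrion, Korda and Magron proved that the symmetry-reduced moment-SOS hierarchy of a polynomial optimal control problem converges to the value of its measure relaxation, when the symmetry group is finite and the constraints satisfy Putinar's compactness condition. We give an elementary, self-contained proof that uses neither Putinar's Positivstellensatz nor the spectral theorem for operators on Hilbert space. It rests on one observation: the Bernstein basis polynomials of even degree and even index are squares, and they alone suffice to reconstruct a measure from its moments.
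\end{abstract}

\section{Introduction}

A polynomial optimal control problem can be relaxed to a linear program on measures~\cite{Vinter}, whose value is approached from below by semidefinite programs (SDPs)~\cite{OCP08}. When a finite group leaves the problem invariant, the matrices of these SDPs can be split into blocks by the methods of~\cite{GP,RTAL}. This was carried out by Augier, Henrion, Korda and Magron, whose main theorem~\cite[Theorem~5.3]{AHKM} states that the reduced hierarchy converges.

Their proof is a reduction to the unreduced hierarchy, so the work lies in~\cite[Theorem~3.6]{OCP08}; see also~\cite{Tacchi}. That result draws on Putinar's Positivstellensatz~\cite{Putinar}. Since the localizing constraints involve only the marginals in time, state and control, it also draws on a representation theorem for bounded positive semidefinite sequences~\cite{BCR,BM}. The difficulty in both is to obtain a measure from a functional whose positivity is known only on squares and weighted squares.

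The shortest route to Putinar's theorem that we know is in Schm\"udgen's book~\cite{Sch}. Starting from the Krivine--Stengle theorem, one shows that the quadratic module is Archimedean. One then builds a Hilbert space from the functional, shows that the coordinates act on it as bounded operators, and applies the joint spectral theorem. The algebraic proofs, such as~\cite{Averkov}, construct a certificate for every positive polynomial, after which a representation theorem for positive functionals gives the measure. Closer to this paper is Hausdorff's method~\cite{Hausdorff,HS}, in which the values of the functional on the Bernstein basis are the weights of a discrete measure. It requires positivity on the whole basis, and deducing this from positivity on squares is a separate theorem, for which Maserick and Szafraniec~\cite{MS} gave an elementary proof. Kernels that are squares have also been used to obtain convergence rates~\cite{GdKV}.

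Here we discard the Bernstein polynomials that are not squares and multiply the others by a constant. The binomial theorem gives the resulting error exactly, and it tends to zero.

\subsection{Contributions}

\begin{enumerate}
\item We construct the representing measure of an exponentially bounded functional that is nonnegative on squares from one binomial identity (Lemma~\ref{lem:measure}). The statement is classical~\cite{BCR,BM}, but we have not seen this proof elsewhere.
\item We deduce \cite[Theorem~5.3]{AHKM} for finite groups under Putinar's condition in its original form (Theorem~\ref{thm:main}). No ball constraint is added and no convexity is needed. If a constraint polynomial is not itself invariant, its localizing matrix is reduced under its stabilizer. This case is not spelled out in~\cite{AHKM}, and Remark~\ref{rem:stab} shows that the whole group cannot be used there.
\end{enumerate}
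The construction of the measure needs no Hilbert space, no separation theorem and no Archimedean property. From analysis we use only Weierstrass approximation and the weak-$\star$ compactness of bounded sets of measures on a cube. From real algebra we use one instance of the Krivine--Stengle theorem, as the proofs above do, and only to bound moments. It is unnecessary when each constraint set has a ball constraint, and its classical proof is included in the Appendix. The trajectory recovery algorithms of~\cite{AHKM} are not treated here.

\section{Notations}
\begin{itemize}
\item We write $\xi=(\xi_1,\dots,\xi_N)$ for a generic tuple of variables, $\R[\xi]_k$ for the polynomials of degree at most $k$, and $\Sigma$ for the sums of squares. For $\gamma\in\N^N$, set $\xi^\gamma=\prod_i\xi_i^{\gamma_i}$ and $|\gamma|=\sum_i\gamma_i$.
\item The quadratic module of a finite family $(c_j)$ of polynomials is $\Sigma+\sum_jc_j\Sigma$.
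\item $\mathscr{M}_+(S)$ is the set of finite nonnegative Borel measures on $S$.
\item A pseudo-moment sequence $y$ is identified with the linear functional $L_y:\xi^\gamma\mapsto y_\gamma$, extended $\C$-linearly when needed.
\end{itemize}

\section{Definitions and basic facts}

Let $f(x,u)$ be a polynomial vector field, let $h(t,x,u)$ and $H(x)$ be polynomials, and let
\[
X=\{x\in\R^n\mid v_j(x)\ge0\ \forall j\},\quad K=\{x\in\R^n\mid\theta_j(x)\ge0\ \forall j\},\quad U=\{u\in\R^m\mid w_j(u)\ge0\ \forall j\}
\]
be defined by finitely many polynomials, with $K\subseteq X$ and $x_0\in X$. As in~\cite{AHKM}, the final time is fixed to $T=1$. The control problem is to minimize $\int_0^1h\,dt+H(x(1))$ over the solutions of $\dot x=f(x,u)$ with $(x,u)\in X\times U$, $x(0)=x_0$ and $x(1)\in K$.

\subsection{The linear program on measures}

Set $Z=[0,1]\times X\times U$ and $\A\phi=\partial\phi/\partial t+\langle\nabla_x\phi,f\rangle$. The measure relaxation is
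\begin{equation}\label{O}\tag{$\mathcal O$}
\rho^\star=\inf\ \int h\,d\mu+\int H\,d\mu_T,
\end{equation}
where $(\mu,\mu_T)\in\mathscr M_+(Z)\times\mathscr M_+(K)$ is subject to the Liouville equation
\begin{equation}\label{Liouville}
\int\phi(1,\cdot)\,d\mu_T-\int\A\phi\,d\mu=\phi(0,x_0)\qquad\forall\phi\in C^1([0,1]\times\R^n).
\end{equation}
We use the convention $\inf\emptyset=+\infty$. Under the convexity assumptions of~\cite{Vinter}, $\rho^\star$ is the value of the control problem. This fact is not part of the convergence theorem and is not used below.

\subsection{Symmetry and compactness assumptions}

Let $G\subset\GL_n(\R)$ be a group and $\tau:G\to\GL_m(\R)$ a homomorphism. An element $g\in G$ acts by $(t,x,u)\mapsto(t,gx,\tau(g)u)$. A functional $L$ is $G$-invariant if $L(p\circ g)=L(p)$ for all $p$ and $g$.

\begin{assumption}\label{ass:sym}
The group $G$ is finite and preserves $X$, $K$, $U$ and $x_0$. For $g\in G$ and $(t,x,u)\in Z$,
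\[
f(gx,\tau(g)u)=gf(x,u),\qquad h(t,gx,\tau(g)u)=h(t,x,u),\qquad H(gx)=H(x).
\]
\end{assumption}

\begin{assumption}[Putinar's condition]\label{ass:put}
The quadratic module of each of the families $(v_j)$, $(\theta_j)$, $(w_j)$ contains a polynomial $q$ such that $\{q\ge0\}$ is compact.
\end{assumption}

If the condition is assumed for a nonempty product $Z$ instead, it follows for $X$ and for $U$ by freezing the other variables at a point of $Z$.

\section{Techniques and properties for pseudo-moment sequences}

This section contains three independent lemmas. The first constructs measures, the second provides the bound that the first requires, and the third interprets the block constraints.

\subsection{Representing measures via even Bernstein polynomials}

\begin{lemma}\label{lem:measure}
Let $L:\R[\xi]\to\R$ be linear and nonnegative on squares. Assume that $|L(\xi^\gamma)|\le CR^{|\gamma|}$ for some $C,R>0$ and all $\gamma$. Then $L$ is integration against a nonnegative measure with compact support.
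\end{lemma}

\begin{proof}
After a dilation of the variables we may take $R=1/2$. Then, for each fixed polynomial $p$,
\begin{equation}\label{decay}
L(p\,\xi^\gamma)\to0\quad\text{as }|\gamma|\to\infty.
\end{equation}
Put $\eta_i=(1+\xi_i)/2$. For even $d\ge2$ and $j\in J_d=\{0,2,\dots,d\}^N$, the polynomial
\[
B_j=2^N\prod_{i=1}^N\binom d{j_i}\eta_i^{j_i}(1-\eta_i)^{d-j_i}
\]
is a square, so $L(B_j)\ge0$. Let $\nu_d\in\mathscr M_+([-1,1]^N)$ be the measure with mass $L(B_j)$ at the point where $\eta=j/d$, for each $j\in J_d$.

In one variable, for $0\le a\le d$, the relation $\binom ja\binom dj=\binom da\binom{d-a}{j-a}$ and the binomial theorem give
\[
\sum_{j=0}^d\frac{\binom ja}{\binom da}\binom dj\eta^j\bigl(\pm(1-\eta)\bigr)^{d-j}=\eta^a\bigl(\eta\pm(1-\eta)\bigr)^{d-a}.
\]
Add the two versions of this identity. The terms with odd $j$ cancel, and the right-hand side becomes $\eta^a(1+\xi^{d-a})$. Taking the product over the $N$ variables and applying $L$, we get, for $\alpha\in\N^N$ and $d\ge|\alpha|$,
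\begin{equation}\label{key}
\sum_{j\in J_d}L(B_j)\prod_{i=1}^N\frac{\binom{j_i}{\alpha_i}}{\binom d{\alpha_i}}=L\Bigl(\eta^\alpha\prod_{i=1}^N\bigl(1+\xi_i^{d-\alpha_i}\bigr)\Bigr).
\end{equation}
Fix $\alpha$ and let $d\to\infty$. By~\eqref{decay}, the right-hand side tends to $L(\eta^\alpha)$. The case $\alpha=0$ shows that the masses of the $\nu_d$ are bounded. The product on the left equals $(j/d)^\alpha+O(1/d)$ uniformly in $j$, so $\int\eta^\alpha\,d\nu_d\to L(\eta^\alpha)$. Since the $\eta^\alpha$ span $\R[\xi]$, any weak-$\star$ limit point of $(\nu_d)$ represents $L$.
\end{proof}

\subsection{Bounds on pseudo-moments}

We use the following case of the theorem of Krivine and Stengle~\cite{Krivine,Stengle}. Its proof is recalled in Appendix~\ref{app}.

\begin{proposition}\label{prop:KS}
Let $p,q\in\R[\xi]$ with $p>0$ on $\{q\ge0\}$. Then $ap=b$ for some polynomials $a,b$ such that $a$ and $b-1$ belong to $\Sigma+q\Sigma$.
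\end{proposition}

The next argument is adapted from~\cite[Propositions~12.25 and~12.26]{Sch}. Applying it to functionals removes the need for the algebra of bounded elements used there.

\begin{lemma}\label{lem:bound}
Assume that the quadratic module $\Q$ of $(c_j)$ contains a polynomial $q$ with $\{q\ge0\}$ compact. Let $L_k$ be linear functionals with $L_k(1)=1$ that are nonnegative on all the polynomials $p^2$ and $c_jp^2$ of degree at most $2k$. Then there are $C,R>0$ such that
\[
\limsup_{k\to\infty}|L_k(\xi^\gamma)|\le CR^{|\gamma|}\qquad\forall\gamma\in\N^N.
\]
\end{lemma}

\begin{proof}
Let $r=\sum_i\xi_i^2$, and write $p_1\preceq p_2$ if $p_2-p_1\in\Q$. This relation is preserved under multiplication by $r$, and it implies $L_k(p_1)\le L_k(p_2)$ for large $k$.

There are $R>0$ and a polynomial $b$ with $1\preceq b$ and $rb\preceq R^2b$. Indeed, if $\Q$ contains a ball constraint $R^2-r$, take $b=1$. In general, choose $R$ with $R^2>r$ on $\{q\ge0\}$. Proposition~\ref{prop:KS} gives $a(R^2-r)=b$ with $a,b-1\in\Q$, and then $(R^2-r)b=a(R^2-r)^2\in\Q$.

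For $|\gamma|=s$ it follows that $\xi^{2\gamma}\preceq r^s\preceq r^sb\preceq R^{2s}b$. By the Cauchy--Schwarz inequality, for each $\gamma$ and all large $k$,
\begin{equation}\label{boot}
|L_k(\xi^\gamma)|\le\sqrt{L_k(\xi^{2\gamma})}\le R^{|\gamma|}\sqrt{L_k(b)}.
\end{equation}
Apply this to the monomials of $b=\sum_\gamma b_\gamma\xi^\gamma$ itself. With $C=\sum_\gamma|b_\gamma|R^{|\gamma|}$, we get $1\le L_k(b)\le C\sqrt{L_k(b)}$ for large $k$. Hence $\sqrt{L_k(b)}\le C$, and~\eqref{boot} gives the result.
\end{proof}

\subsection{Symmetry-adapted moment and localizing matrices}

Let the finite group $G$ act linearly on the variables $\xi$. Let $L$ be a $G$-invariant functional, let $c\in\R[\xi]$, and let $\Gamma=\{g\in G\mid c\circ g=c\}$. Thus $\Gamma=G$ for $c=1$ and for every invariant constraint. Choose a nonzero vector $e_l$ in each irreducible complex $\Gamma$-module $W_l$, and let $(s_i^l)_i$ be a basis of
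\[
S_l=\{\iota(e_l)\mid\iota:W_l\to\C[\xi]_k\text{ is linear and $\Gamma$-equivariant}\}.
\]
In a symmetry-adapted basis~\cite{GP,RTAL}, one can take for the $s_i^l$ the first vectors of the copies of $W_l$.

\begin{definition}
The reduced localizing matrix is $M_k^G(cL)=\bigoplus_l\bigl(L(c\,s_i^l\,\overline{s_j^l})\bigr)_{i,j}$. For $c=1$ it is the reduced moment matrix $M_k^G(L)$.
\end{definition}

For invariant $c$ and real $s^l_i$, these are the matrices of~\cite[Definition~4.6]{AHKM}. The following fact is standard~\cite{GP,RTAL}. Its proof applies equally if real irreducible modules are used.

\begin{lemma}\label{lem:block}
We have $M_k^G(cL)\succeq0$ if and only if $L(cp^2)\ge0$ for all $p\in\R[\xi]_k$.
\end{lemma}

\begin{proof}
The second condition says that the $\Gamma$-invariant Hermitian form $L(c\,p_1\overline{p_2})$ is positive semidefinite on $\C[\xi]_k$. The first says that it is so on each $S_l$. Represent the form by a Hermitian matrix with respect to a $\Gamma$-invariant inner product. This matrix commutes with $\Gamma$. If it has a negative eigenvalue, the eigenspace is a nonzero submodule, so it contains a copy $\iota(W_l)$ of some $W_l$. The form is then negative at $\iota(e_l)\in S_l$.
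\end{proof}

\section{Convergence of the symmetry adapted relaxation}

Let $k_0\ge1$ be the least integer such that all the data have degree at most $2k_0$. For $k\ge k_0$, write $k_c=k-\lceil\deg(c)/2\rceil$. The unknowns are $G$-invariant functionals $L_y$ on $\R[x]$ and $L_z$ on $\R[t,x,u]$. Denote the restrictions of $L_z$ to $\R[t]$, $\R[x]$, $\R[u]$ by $L_z^t$, $L_z^x$, $L_z^u$. The hierarchy of~\cite{AHKM} is
\begin{equation}\label{QG}\tag{$Q_k^G$}
\begin{aligned}
\rho_k^G=\inf_{y,z}\quad&L_z(h)+L_y(H)\\
\text{s.t.}\quad&M_k^G(L_y)\succeq0,\quad M^G_{k_{\theta_j}}(\theta_jL_y)\succeq0,\quad M_k^G(L_z)\succeq0,\\
&M^G_{k-1}(t(1-t)L_z^t)\succeq0,\quad M^G_{k_{v_j}}(v_jL_z^x)\succeq0,\quad M^G_{k_{w_j}}(w_jL_z^u)\succeq0,\\
&L_y(\phi(1,\cdot))-L_z(\A\phi)=\phi(0,x_0)\quad\forall\phi\in\R[t,x]_{2k+1-\deg f}.
\end{aligned}
\end{equation}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:sym} and~\ref{ass:put}, the sequence $(\rho_k^G)_{k\ge k_0}$ is nondecreasing and tends to $\rho^\star$.
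\end{thm}

\begin{proof}
By Lemma~\ref{lem:block}, each matrix constraint says that $L(cp^2)\ge0$ whenever $\deg(cp^2)\le2k$, for the corresponding $L$ and $c$. Hence the feasible sets decrease with $k$, and $(\rho_k^G)$ is nondecreasing.

\emph{Upper bound.} Let $(\mu,\mu_T)$ be feasible for~\eqref{O} and let $g\in G$. We have $\A(\phi\circ g)=(\A\phi)\circ g$ on $Z$ and $gx_0=x_0$, so the pushforward of $(\mu,\mu_T)$ by $g$ is feasible, with the same cost. The average of these pushforwards over $G$ is invariant, and its moments are feasible for~\eqref{QG}. Thus $\rho_k^G\le\rho^\star$.

\emph{Limits of feasible points.} Let $(y^k,z^k)$ be feasible for~\eqref{QG}, for each $k\ge k_0$. The test functions $\phi=1$ and $\phi=t$ give $L_{y^k}(1)=L_{z^k}(1)=1$. Lemma~\ref{lem:bound} therefore applies to $L_{y^k}$ and to the three restrictions of $L_{z^k}$, with $q=t(1-t)$ for the time variable. Take $C,R$ common to the four cases. For fixed $s,\alpha,\beta$ and large $k$, two applications of the Cauchy--Schwarz inequality give
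\[
L_{z^k}(t^sx^\alpha u^\beta)^4\le L_{z^k}(t^{2s})^2\,L_{z^k}(x^{4\alpha})\,L_{z^k}(u^{4\beta}),
\]
so the mixed moments obey the same bound. By diagonal extraction, a subsequence of $(y^k,z^k)$ converges entrywise. Both limit functionals satisfy the hypotheses of Lemma~\ref{lem:measure}, so they are given by compactly supported measures $\mu_T$ and $\mu$.

Let $c$ be one of $t(1-t)$, $v_j$, $w_j$. Then $\int cp^2\,d\mu\ge0$ for every polynomial $p$ in the same group of variables as $c$. Let $p$ tend to $c_-=\max(-c,0)$ uniformly on the support of $\mu$. We get $-\int c_-^3\,d\mu\ge0$, so $c\ge0$ on this support. Hence $\mu\in\mathscr M_+(Z)$, and in the same way $\mu_T\in\mathscr M_+(K)$. Equation~\eqref{Liouville} holds for polynomial $\phi$ by passing to the limit, and then for all $\phi$ because polynomials are $C^1$-dense on compact boxes. So $(\mu,\mu_T)$ is feasible for~\eqref{O}.

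\emph{Lower bound.} If $\lambda>\lim_k\rho_k^G$ is real, choose each $(y^k,z^k)$ with cost at most $\lambda$. The pair $(\mu,\mu_T)$ just constructed has cost at most $\lambda$, so $\rho^\star\le\lambda$. Therefore $\rho^\star\le\lim_k\rho_k^G$.
\end{proof}

The same argument yields the convergence of the pseudo-moments~\cite[Proposition~5.4]{AHKM}.

\begin{proposition}
Let Assumptions~\ref{ass:sym} and~\ref{ass:put} hold, and suppose that~\eqref{O} has exactly one $G$-invariant optimal pair $(\mu,\mu_T)$. If $(y^k,z^k)$ is feasible for~\eqref{QG} and its cost tends to $\rho^\star$, then $z^k$ and $y^k$ converge entrywise to the moments of $\mu$ and $\mu_T$.
\end{proposition}

\begin{proof}
By the preceding proof, every subsequence has a further subsequence converging to the moments of an optimal pair. These moments are invariant. So is the pair, because a measure on a compact set is determined by its moments. Hence the pair is $(\mu,\mu_T)$.
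\end{proof}

\begin{remark}[Constraints that are not invariant]\label{rem:stab}
Reduction under the stabilizer, used also in~\cite{BS}, cannot be replaced by reduction under $G$. Take $n=m=1$, $G=\{\pm1\}$, $\tau(\pm1)=\pm1$, $f=x$, $x_0=0$, $h=-u^2$, $H=0$ and $X=K=\{1-x^2\ge0\}$. Describe $U$ by $1\pm u\ge0$. Then $\rho^\star=-1$, and Assumption~\ref{ass:put} holds since
\[
2(1-u^2)=(1-u)^2(1+u)+(1+u)^2(1-u).
\]
Blocks formed with $G$ would have entries $L_z((1\pm u)s_1s_2)=L_z(s_1s_2)$, where $s_1,s_2\in\R[u]$ have the same parity. The moments of $\mu=dt\otimes\delta_0\otimes\frac12(\delta_a+\delta_{-a})$ and $\mu_T=\delta_0$ would then be feasible for every $a\in\R$, and every relaxation would have value $-\infty$.
\end{remark}

\section{Conclusion}

For a finite group and under Putinar's condition, convergence of the reduced hierarchy follows from the bound~\eqref{boot} and the identity~\eqref{key}. Once the pseudo-moments are bounded, the moment matrices alone produce the measures, and the localizing matrices serve only to locate their supports. This is why constraints on the marginals are enough.

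\appendix
\section{Appendix: proof of Proposition~\ref{prop:KS}}\label{app}

Nothing in this appendix is new. Steps~1 and~2 are Artin--Schreier theory, and Steps~3 and~4 are the sign table argument of Cohen, H\"ormander and Muchnik; see~\cite[Chapters~1 and~4]{BCRoy} for background. Call a subset of a commutative ring a \emph{cone} if it contains the squares, is closed under sums and products, and does not contain $-1$.

\paragraph{Step 1.} \emph{A ring $A$ with a cone has a homomorphism to an ordered field that maps the cone to nonnegative elements.}
Enlarge the cone to a maximal one $P$. If $a\notin P$, then $-1\in P+aP$, so $-as\in1+P$ for some $s\in P$. If $a_1,a_2\notin P$, multiplying two such relations gives $a_1a_2s_1s_2\in1+P$, and hence $-a_1a_2\notin P$. The case $a_2=-a_1$ shows that $P\cup-P=A$, so $I=P\cap-P$ is a proper ideal. It is prime, because two elements outside $I$ lie outside $P$ after a change of signs. Thus $P$ orders the domain $A/I$ and its fraction field.

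\paragraph{Step 2.} \emph{Every ordered field has an ordered extension $F$ in which polynomials have the intermediate value property.}
Let $F$ be a maximal ordered algebraic extension, and let $\lambda_1<\lambda_2$ in $F$. No $p\in F[\omega]$ with $p(\lambda_1)p(\lambda_2)<0$ divides a polynomial $1+\sum_ic_is_i^2$ with $0\le c_i\in F$ and $s_i\in F[\omega]$. Otherwise take such a $p$ of least degree and reduce the $s_i$ modulo $p$. Then $1+\sum_ic_is_i^2=pp_1$ with $\deg p_1<\deg p$ and $p_1(\lambda_1)p_1(\lambda_2)<0$, a contradiction.

If $p$ is irreducible and $p(\lambda_1)p(\lambda_2)<0$, the sums $\sum_ic_is_i^2$ therefore form a cone in the field $F[\omega]/(p)$. By Step~1 this field is an ordered extension of $F$, so $\deg p=1$ by maximality. Any polynomial with opposite signs at $\lambda_1$ and $\lambda_2$ has such a factor, and hence a root between them.

Rolle's theorem follows. If $\lambda_1<\lambda_2$ are consecutive roots of $p$, write $p=(\omega-\lambda_1)^i(\omega-\lambda_2)^jp_1$ with $p_1$ of constant nonzero sign on $[\lambda_1,\lambda_2]$. The quotient of $p'$ by $(\omega-\lambda_1)^{i-1}(\omega-\lambda_2)^{j-1}$ takes the values $i(\lambda_1-\lambda_2)p_1(\lambda_1)$ and $j(\lambda_2-\lambda_1)p_1(\lambda_2)$ at the ends, so it vanishes in between. The mean value theorem thus holds for polynomials over $F$.

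\paragraph{Step 3.} The \emph{sign table} of a finite family in $F[\omega]$ lists, from left to right, its sign vectors at the roots of its nonconstant members and on the intervals they delimit. \emph{It is computed from the coefficients by finitely many field operations and sign tests, by a procedure that is the same for all ordered fields with the intermediate value property.}

Close the family under differentiation and under taking the remainder of a member modulo a nonconstant member of no larger degree. This terminates, since each new nonzero polynomial has smaller degree than those it comes from. Insert the members in order of degree, starting with the constants. When a nonconstant $p$ is inserted, its sign at a root of an earlier nonconstant $p_1$ is that of its remainder modulo $p_1$, which is already in the table. Its signs near $\pm\infty$ are given by its leading term. On each interval of the current table, $p'$ has constant nonzero sign, so $p$ is strictly monotone. It has exactly one root there if its signs at the two ends are opposite, and otherwise it keeps the sign of an end where it is nonzero. This determines the new table.

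\paragraph{Step 4.} \emph{Let $F\supseteq\R$ have the intermediate value property. The signs of finitely many $p_i\in\R[\xi]$ at a point of $F^N$ are also their signs at some point of $\R^N$.}
We use induction on $N$. The case $N=0$ holds because positive reals are squares. Write the point as $(\zeta,\zeta_N)$ and run Step~3 on the $p_i(\zeta,\omega)$. The finitely many quantities computed are quotients of real polynomials evaluated at $\zeta$. By induction, all these numerators and denominators have the same signs at some $\tilde\zeta\in\R^{N-1}$. The run on the $p_i(\tilde\zeta,\omega)$ over $\R$ is then identical and gives the same table. So the sign vector at $(\zeta,\zeta_N)$ occurs at a real point $(\tilde\zeta,\tilde\zeta_N)$.

\paragraph{End of the proof.} The set $P_0=\Sigma+q\Sigma$ is closed under sums and products. If $-1\notin P_0-pP_0$, then $P_0-pP_0$ is a cone in $\R[\xi]$. Steps~1 and~2 give a point of some $F^N$ where $q\ge0$ and $p\le0$, and Step~4 gives such a point in $\R^N$, contrary to the hypothesis. Hence $ap\in1+P_0$ for some $a\in P_0$.\qed

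\end{document}
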